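# Lazy Universal Portfolios and Exp-Concave Learning on a Switching Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-concave losses admit $O(d\log T)$ regret on every convex body, even when their gradients are unbounded, but the algorithms that attain this rate revise their decision in every round. We determine what is achievable against an oblivious adversary when only $S$ revisions are allowed. Let $\rho=(d/S)\ln(S/d)$. For all $2d\le S\le T$, the minimax regret is $\Theta(d\ln(T/d)+T\rho^2)$, up to universal constants. For deterministic learners it is $\Theta(T\rho)$. In particular, $\Theta(\sqrt{dT\ln(T/d)})$ switches are necessary and sufficient to retain the unrestricted rate. The upper bound needs no Lipschitz, smoothness or boundedness assumption, and the budget holds with probability one. The algorithm plays the midpoint of two lazily updated samples from a tempered posterior. For online portfolio selection, we obtain the rate $\widetilde\Theta(d+d^2T/S^2)$ when $S\ge d^2$, together with guarantees against changing portfolios.

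## 1 Introduction

In online convex optimization, a learner chooses $w_t$ in a convex set $\mathcal W$ and then observes a convex loss $\ell_t$. Its regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(w_t)-\inf_{u\in\mathcal W}\sum_{t=1}^T\ell_t(u).
$$

In many applications any change of decision is expensive, however small: a model must be redeployed, or a target allocation approved again. *Lazy* online learning models this by allowing at most $S$ rounds with $w_t\ne w_{t-1}$.

We study this constraint for exp-concave losses. The leading example is online portfolio selection (Cover, 1991), where $\mathcal W$ is the simplex $\Delta_d$ and $\ell_t(w)=-\ln\langle w,x_t\rangle$ for a return vector $x_t\in\mathbb R_+^d$. Without a budget, continuous exponential weights has regret $O(d\log T)$ for all exp-concave losses (Hazan et al., 2007).

### 1.1 Related Work and Research Question

Lazy learning is well understood for finitely many experts (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). On continuous domains, Anava et al. (2015) obtained $\widetilde O(\sqrt T)$ regret with $\widetilde O(\sqrt T)$ switches. Sherman and Koren (2021) studied general budgets against an oblivious adversary. Suppressing the dimension, their budget-dependent terms are $O(T/S)$ for convex losses and $\widetilde O(T/S^2)$ for strongly convex losses. Agarwal et al. (2023, 2024) improved the dependence on dimension and removed the need for smoothness.

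These guarantees on continuous domains require bounded gradients, and the faster one requires curvature in every direction. The portfolio loss has neither property. For arbitrary exp-concave losses, the best guarantee we know is the folklore one obtained by cutting time into $S$ blocks. It is $O(T\rho)$, where

$$
\rho=\frac dS\ln\frac Sd .
$$

This needs $\Omega(T)$ switches to reach the unrestricted rate. The following question has therefore remained open.

> *What is the minimax regret for exp-concave losses with $S$ switches, and can it be attained without a gradient bound?*

### 1.2 Our Results

| Setting | Upper bound | Lower bound |
|---|---|---|
| Exp-concave, deterministic | $O(T\rho)$ (folklore) | $\Omega(T\rho)$ |
| Exp-concave, randomized | $O(d\ln\frac Td+T\rho^2)$ | $\Omega(d\ln\frac Td+T\rho^2)$ |
| Portfolios, comparator with $K$ pieces | $\widetilde O(Kd+K^2d^2T/S^2)$ | $\Omega(Kd+K^2d^2T/S^2)$ if $S\ge Kd^2$ |

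- **Minimax Rate on a Switching Budget.** Theorems 1 and 2 match, including all logarithmic factors. The lower bound allows $S$ switches in expectation, while the algorithm never exceeds $S$.

- **The Value of Randomization.** Proposition 3 shows that blocking is optimal among deterministic learners. Randomization thus reduces the per-round price of the budget from $\rho$ to $\rho^2$.

- **Lazy Portfolios.** Theorems 6 and 7 give nearly matching bounds for portfolio selection against piecewise-constant comparators. The same algorithm adapts to the Jensen–Shannon path length of an arbitrary comparator sequence.

Theorem 7 uses the analysis of dynamic regret by Zhang, Wang, Zhao and Jamieson (2026). They replace a comparator $u$ by the distribution $\mathrm{Dir}(\mathbf 1+\gamma u)$. Its expected log loss can be controlled without a gradient bound, and its motion can be charged in total variation. Our algorithm similarly keeps a distribution for the *learner*, for whom total variation is the probability of having to switch.

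**Organization.** Section 2 gives the setting and credits the tools we use. Section 3 treats general exp-concave losses, and Section 4 treats portfolios. Section 5 concludes. The appendices contain complete proofs.

## 2 Problem Setup and Related Work

### 2.1 Notation and Setup

The domain $\mathcal W$ is compact and convex, of dimension at most $d$. Volumes and interiors are relative to its affine hull. Losses have the form $\ell_t=-\ln f_t$, where $f_t:\mathcal W\to[0,\infty)$ is concave and not identically zero. Thus $\ell_t$ is $1$-exp-concave and finite on the interior. For $\alpha$-exp-concave losses, all regret bounds are divided by $\alpha$.

The loss sequence is fixed in advance. The learner knows $S$ and $T$, and observes $\ell_t$ after playing $w_t$. The symbols $O,\Omega,\Theta$ hide universal constants, which we do not optimize. A tilde also hides powers of $\ln(dT)$. We write $\mathrm{TV}(P,Q)=\frac12\int|P-Q|$, and $\mathrm{clip}$ for projection onto $[-1,1]$.

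We use two standard facts. First, if $c$ is the centroid of $\mathcal W$, then $c+(c-w)/d\in\mathcal W$ for every $w\in\mathcal W$ (Minkowski–Radon). Concavity of $f_t$ gives

$$
\ell_t(c)\le\ell_t(w)+\ln(d+1).\tag{1}
$$

Second, let $\tilde P\propto Pe^{-\eta\ell}$, and let $M=-\eta^{-1}\ln\mathbb E_Pe^{-\eta\ell}$ be the *mix loss*. For every $Q$ for which the terms are finite,

$$
\eta M=\eta\,\mathbb E_Q\ell+\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|\tilde P).\tag{2}
$$

### 2.2 Related Work

**Other Notions of Switching.** Chen et al. (2020) settle the convex case against an adaptive adversary. Simchowitz (2020) gives a $T^{1/3}$ trade-off between regret and Euclidean movement for Lipschitz exp-concave losses. Small movement does not imply few switches. Mhaisen and Iosifidis (2026) study dynamic regret with indicator switching costs for general convex losses.

**Techniques We Build On.**

- Coupling consecutive exponential-weights distributions is the shrinking dartboard idea of Geulen et al. (2010).
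- Gaining a negative variance term by averaging is familiar from aggregation and online learning (Audibert, 2007; van der Hoeven et al., 2022).
- Luo et al. (2018) pay for restarts with negative regret in portfolio selection.
- Blocks of random signs are the standard source of lower bounds in lazy learning (Geulen et al., 2010; Sherman and Koren, 2021). Our deterministic lower bound adapts the adversary of Chen et al. (2020).

## 3 Exp-Concave Optimization on a Switching Budget

### 3.1 The Minimax Rate

We start with the lower bound.

**Theorem 1.** *Let $2d\le S\le T$. Let $\mathcal W=[-1,1]^d$, or let $\mathcal W$ be any $d$-dimensional convex body if $S\ge d^7$. For every learner that makes at most $S$ switches in expectation on each loss sequence, some sequence of $1$-exp-concave losses forces*

$$
\mathbb E\,\mathrm{Reg}_T=\Omega\big(d\ln(T/d)+T\rho^2\big).
$$

The proof, in Appendix B, plays $k$ nearly linear games one after another. They share the budget, which forces regret $\Omega(Tk^2/S^2)$. Each coordinate accommodates about $\ln(S/d)$ games on nested intervals, and one comparator does well in all of them.

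**A Matching Upper Bound.** Algorithm 1 maintains a tempered posterior and two independent samples from it. When portfolio returns are standard basis vectors, the posterior after $t$ rounds is $\mathrm{Dir}(\mathbf 1+\eta t\hat u_t)$, where $\hat u_t$ is the empirical distribution. This is the Dirichlet comparator of Zhang et al. (2026), centered at the leader. For other losses, its shape adapts to the observed curvature.

> **Algorithm 1: Lazy Midpoint**
>
> **Input:** $A\ge1$, $B\ge6$, $\kappa\ge1$, and a share rate $\mu\in[0,1/T]$. Let $\pi$ be uniform on $\mathcal W$, and set
> $$\eta_0=\min\Big\{\frac1{36\kappa},\frac{B^2}{\kappa AT}\Big\},\qquad\eta_j=2^{-j}\eta_0 .$$
> Proceed in epochs $j=0,1,\dots$. In the first round $t$ of an epoch, set $P_t=\pi$ and draw $a_t,a_t'$ independently from $\pi$. In each round $t$ of epoch $j$:
>
> 1. Play $w_t=(a_t+a_t')/2$ and observe $\ell_t$.
> 2. Set $\tilde P_{t+1}\propto P_te^{-\eta_j\ell_t}$ and $\tau_t=\mathrm{TV}(P_t,\tilde P_{t+1})$.
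> 3. If the sum of $\tau$ over this epoch is at least $B/(j+1)^2$, end the epoch.
> 4. Otherwise set $P_{t+1}=(1-\mu)\tilde P_{t+1}+\mu\pi$. Keep $a_t$ with probability $\min\{1,P_{t+1}(a_t)/P_t(a_t)\}$. If it is rejected, redraw it from the density proportional to $(P_{t+1}-P_t)_+$. Update $a_t'$ independently in the same way.

The distributions and the epochs are determined by the losses alone. Step 4 is a maximal coupling. Hence $a_t,a_t'$ are independent with law $P_t$, and each is rejected with probability $\mathrm{TV}(P_t,P_{t+1})$.

**Theorem 2.** *Let $2d\le S\le T$. On every $\mathcal W$ there is a learner that always makes at most $S$ switches and, on every sequence of $1$-exp-concave losses, satisfies*

$$
\mathbb E\,\mathrm{Reg}_T=O\big(d\ln(T/d)+T\rho^2\big).
$$

The two terms balance at $S=\Theta(\sqrt{dT\ln(T/d)})$. The next result shows that randomization is essential.

**Proposition 3.** *Under the conditions of Theorem 1, the minimax regret of deterministic learners with at most $S$ switches is $\Theta(T\rho)$.*

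### 3.2 Proof Sketch of Theorem 2

The expected loss of one posterior sample exceeds the mix loss by a variance term, which is usually bounded through a Lipschitz constant. For the midpoint of two samples, this term has the opposite sign, provided the loss has regular tails.

Let $a\sim P$, and let $Z$ be $\ln f(a)$ minus one of its medians. Put $v=\mathbb E\min\{Z^2,|Z|\}$. We call $(P,f)$ **$\kappa$-regular** if

$$
v\le\kappa\qquad\text{and}\qquad\mathbb E\big[Z^2e^{|Z|/\kappa}\big]\le\kappa v .
$$

**Lemma 4 (Midpoint inequality).** *Let $f$ be concave, $\ell=-\ln f$, and let $(P,f)$ be $\kappa$-regular. Let $0<\eta\le1/(36\kappa)$, and define $M,\tilde P$ as in (2). Then $\tau=\mathrm{TV}(P,\tilde P)$ is at most $2\kappa\eta$, and independent $a,a'\sim P$ satisfy*

$$
\mathbb E\,\ell\Big(\frac{a+a'}2\Big)\le M-\frac{\tau^2}{100\kappa\eta^2}.
$$

**Lemma 5.** *If $P$ is log-concave and $f$ is concave and positive on the interior of $\mathcal W$, then $(P,f)$ is $85$-regular. For arbitrary $P$, if $\ln f$ ranges over an interval of length $\Lambda\ge1$, then $(P,f)$ is $2\Lambda$-regular.*

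The first part of Lemma 5 replaces the gradient bound. With $\mu=0$, an epoch has regret at most about

$$
\frac{d\ln(S/d)}{\eta}-\frac{c}{\eta^2}\sum_t\tau_t^2
$$

for a constant $c>0$, and it uses about $\sum_t\tau_t$ switches. We need no a priori bound on this movement. If an epoch exhausts its allowance, Cauchy–Schwarz makes the negative term large, and that gain offsets the cost of restarting more lazily. Finally, log-concavity shows that a redrawn sample is unlikely to be rejected again soon. The number of switches therefore has an exponential tail and can be capped. Appendix C gives the full proof.

## 4 Lazy Portfolio Selection

Now let $\mathcal W=\Delta_d$ with $d\ge2$, and let $f_t(w)=\langle w,x_t\rangle$ for nonzero $x_t\in\mathbb R^d_+$. The regret against a sequence $u_{1:T}$ is $\sum_t(\ell_t(w_t)-\ell_t(u_t))$. The sequence has *$K$ pieces* if it changes at most $K-1$ times.

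Theorem 2 already gives static regret $O(d\ln(T/d)+T\rho^2)$. The losses in Theorem 1 have kinks, which portfolio losses lack, so the lower bound needs a separate construction.

**Theorem 6.** *Let $K\le S\le T$ and $T\ge5Kd$. For every learner with at most $S$ switches in expectation, there are returns and a comparator with $K$ pieces against which the expected regret is*

$$
\Omega\Big(Kd\ln\frac T{Kd}+T\min\Big\{\frac{K^2d^2}{S^2},\frac KS\Big\}\Big).
$$

Following Zhang et al. (2026), let $\mathrm{JS}(u,u')^2=\frac12\mathrm{KL}(u\|\bar u)+\frac12\mathrm{KL}(u'\|\bar u)$ with $\bar u=(u+u')/2$. Let $P_T^{\mathrm{JS}}=\sum_{t\ge2}\mathrm{JS}(u_t,u_{t-1})$.

**Theorem 7.** *For every $1\le S\le T$, there is a learner with at most $S$ switches in expectation that has both of the following guarantees. Against every comparator with $K$ pieces, its expected regret is $\widetilde O(Kd+K^2d^2T/S^2)$. Against every comparator sequence, its expected regret is*

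$$
\widetilde O\Big(d+dT^{1/3}(P_T^{\mathrm{JS}})^{2/3}+\frac{d^2T}{S^2}+\frac{d^{3/2}TP_T^{\mathrm{JS}}}S\Big).
$$

*The learner knows neither $K$ nor $P_T^{\mathrm{JS}}$.*

**Remark (Comparison with Zhang et al., 2026).** The first two terms are the guarantee of their algorithm, which may switch in every round. Theorem 7 retains that guarantee, up to logarithms, once $S\ge\sqrt{dT}+\sqrt d\,T^{2/3}(P_T^{\mathrm{JS}})^{1/3}$. Its proof uses their Dirichlet comparator directly.

## 5 Conclusion

We determined the minimax regret of lazy exp-concave learning up to universal constants, for both randomized and deterministic learners. Gradient bounds are not needed to attain these rates.

Several questions remain. For portfolio losses, our static bounds differ by a factor $\ln^2(S/d)$ when $S\ge d^2$, and by more for smaller budgets. We do not know whether the last term in Theorem 7 is necessary. Finally, Algorithm 1 assumes exact sampling and integration for log-concave densities and their mixtures. We have not analyzed a finite-precision implementation.

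## Appendix A. Properties of Log-Concave Distributions

The following lemma collects classical facts about increasing failure rates (Barlow and Proschan, 1975).

**Lemma 8.** *Let $a$ have a log-concave density on a convex set, and let $X=g(a)$ for a bounded concave $g\ge0$. Put $H(x)=-\ln\Pr(X\ge x)$. Then:*

1. *$H:[0,\infty)\to[0,\infty]$ is convex, and $H(0)=0$.*
2. *$\mathbb EX^2\le2(\mathbb EX)^2$.*
3. *If $X$ is not almost surely constant, then $\Pr(X>\mathbb EX)\ge1/e$.*

*Proof.* The set $\{(a,x):g(a)\ge x\}$ is convex. Marginals of log-concave functions are log-concave by Prékopa's theorem, which gives part 1.

Part 1 implies $H(x+y)\ge H(x)+H(y)$. Therefore

$$
\tfrac12\mathbb EX^2=\int_0^\infty\!\!\int_0^\infty\Pr(X\ge x+y)\,dx\,dy\le(\mathbb EX)^2 .
$$

The variable $e^{-H(X)}$ stochastically dominates a uniform variable on $[0,1]$. Jensen's inequality then gives $H(\mathbb EX)\le\mathbb EH(X)\le1$. If $X$ is not constant, $H$ is finite near $\mathbb EX$ and hence continuous there. This proves part 3. ∎

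**Proof of Lemma 5.** Scale $f$ so that $Z=\ln X$, where $X=f(a)$ has median $1$. Let $p_-=\Pr(X<1/e)$ and $p_+=\Pr(X\ge e)$. Both are at most $1/2$. For $z\ge0$, Lemma 8(1) gives

$$
\Pr(X<e^{-1-z})\le H(e^{-1-z})\le e^{-z}H(1/e)\le2e^{-z}p_-,
$$

$$
\Pr(X\ge e^{1+z})\le p_+^{\,e^z}\le2^{1-e^z}p_+\le2e^{-z}p_+ .
$$

Hence $\Pr(|Z|>1+z)\le2e^{-z}p$, where $p=\Pr(|Z|\ge1)$. With $\chi(z)=z^2e^{z/2}$,

$$
\mathbb E\big[\chi(|Z|);|Z|\ge1\big]\le p\Big(\chi(1)+2\int_0^\infty\chi'(1+z)e^{-z}dz\Big)=51\sqrt e\,p\le85p .
$$

Also $\chi(z)\le\sqrt e\,z^2$ on $[0,1]$. Thus $\mathbb E[Z^2e^{|Z|/2}]\le85\,\mathbb E\min\{Z^2,1\}$, which implies both conditions for $85$-regularity.

For the second claim, $|Z|\le\Lambda$. So $v\le\Lambda$ and $Z^2e^{|Z|/(2\Lambda)}\le2\Lambda\min\{Z^2,|Z|\}$. ∎

## Appendix B. Omitted Proofs of the Lower Bounds in Section 3.1

### B.1 A Useful Lemma

Fix integers $1\le k\le S\le T$, and define $r$ and $L$ as follows.

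- **Case A:** if $\lceil32S/k\rceil\le\sqrt{T/k}$, set $r=\lceil32S/k\rceil$ and $L=\lfloor T/(kr^2)\rfloor$.
- **Case B:** otherwise, set $r=\lfloor\sqrt{T/k}\rfloor$ and $L=1$.

In both cases $r\ge\frac12\sqrt{S/k}$. In Case B we also have $Tk^2/S^2\le33^2k$. Put $\epsilon=1/(64r)$.

Divide the first $kr^2L$ rounds into $k$ *games*, each consisting of $r^2$ *blocks* of length $L$. The remaining rounds have zero loss. Give each block $b$ an independent uniform sign $y_b$. Let $Y_g$ be the sum of the signs in game $g$, and let $\sigma_g\in\{\pm1\}$ satisfy $\sigma_gY_g=|Y_g|$.

**Lemma 9.** *Suppose the losses are independent given the signs, and their conditional means $\bar\ell_t$ satisfy the following.*

*(a) In block $b$, $\bar\ell_t(w)\ge-2\epsilon y_b\zeta_b(w)$ for all $w$, where $\zeta_b:\mathcal W\to[-1,1]$ depends only on earlier signs.*

*(b) Some comparator determined by the signs has $\sum_t\bar\ell_t(u_t)\le-\frac{\epsilon L}2\sum_g|Y_g|+4\epsilon^2kr^2L$.*

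*Then every learner with at most $S$ expected switches has expected regret $\Omega(k+Tk^2/S^2)$ against that comparator.*

*Proof.* Let $t_b$ be the first round of block $b$. Then $\zeta_b(w_{t_b})$ is independent of $y_b$, and

$$
\sum_{t\in b}y_b\zeta_b(w_t)\le Ly_b\zeta_b(w_{t_b})+2L\cdot\mathbf 1\{w_t\text{ is not constant on }b\}.
$$

In Case B, the learner's expected loss is therefore nonnegative. In Case A it is at least $-4\epsilon LS\ge-\epsilon Lkr/8$.

Since $\mathbb EY_g^2=r^2$ and $\mathbb EY_g^4\le3r^4$, Hölder's inequality gives $\mathbb E|Y_g|\ge r/2$. The expected regret is thus at least

$$
\epsilon Lkr/4-\epsilon Lkr/8-4\epsilon^2kr^2L=kL/1024 .
$$

In Case A, $kL\ge\max\{k,T/(2r^2)\}$ and $r\le33S/k$. In Case B, $kL=k\ge Tk^2/(33S)^2$. ∎

### B.2 Proof of Theorem 1

After an affine change of coordinates, $[-1,1]^d\subseteq\mathcal W\subseteq[-\theta,\theta]^d$. Here $\theta=1$ for the cube, and John's theorem gives $\theta=d^{3/2}$ in general. In either case $\theta\le(S/d)^{1/4}$.

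Set $h=\lceil\frac1{10}\ln(S/d)\rceil$ and $k=dh\le S$. Index the games by $(i,l)$, with $1\le i\le d$ and $0\le l<h$, and play them in increasing order of $l$. Define centers by

$$
c_{i,0}=0,\qquad c_{i,l+1}=c_{i,l}+\tfrac34\,4^{-l}\sigma_{i,l}.
$$

In a block of game $(i,l)$ with sign $y$, use

$$
f_t(w)=1+\epsilon\min\{y\,z(w),1\},\qquad z(w)=4^l(w_i-c_{i,l}).\tag{3}
$$

This function is concave. To check positivity, note that $|z|\le\theta4^h/2$ and

$$
\theta\sqrt h\,4^h\le\theta\,8^h\le8(S/d)^{0.46}\le32\sqrt{S/d}.
$$

Since $r\ge\frac12\sqrt{S/(dh)}$, we get $\theta4^h\le64r$. Hence $f_t\ge1/2$.

Condition (a) holds because $\ell_t(w)\ge-\epsilon y\,\mathrm{clip}(z(w))$. For (b), take $u_i=c_{i,h}\in[-1,1]$. In game $(i,l)$ we have $\sigma_{i,l}z(u)\in[1/2,1]$. Using $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, we obtain $\ell_t(u)\le-\epsilon yz(u)+\epsilon^2$. Summing gives (b).

Lemma 9 now gives a fixed sequence with expected regret $\Omega(d\ln(S/d)+T\rho^2)$. If $S/d\ge(T/d)^{1/4}$, the first term is $\Omega(d\ln(T/d))$. Otherwise $T\rho^2\ge(\ln2)^2d\sqrt{T/d}$, which is again $\Omega(d\ln(T/d))$. ∎

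### B.3 Proof of Proposition 3

**Upper bound.** Use $S$ blocks of length $\lceil T/S\rceil$, padded with zero losses. A geometric mean of nonnegative concave functions is concave, so the average loss in each block is $1$-exp-concave. Run exponential weights on these averages with $\eta=1$ and the uniform prior, and play the posterior mean. Its loss is at most the mix loss.

Apply (2) with $Q$ uniform on $(1-d/S)u+(d/S)\mathcal W$. The regret on the averages is at most $d\ln(S/d)+2d$. Multiplying by the block length gives $O(T\rho)$.

**Lower bound.** Keep $h$, $k$ and the losses (3). Now set

$$
r=\lceil\sqrt{3S/k}\rceil,\qquad\epsilon=\frac1{64r},\qquad n=\lfloor T/k\rfloor,\qquad\lambda=\lceil n/r\rceil .
$$

Positivity holds as before. Since the learner is deterministic, the adversary can compute $w_t$ in advance.

Within a game, let $Y$ be the sum of the signs of its rounds so far, and let $\xi_t=\mathrm{clip}(z(w_t))$. In the first round and at every switch, choose a sign $y$ with $y\xi_t\le yY/(2\lambda)$. Keep that sign until the next switch. End the game after $n$ rounds, or as soon as $|Y|=\lambda$. The sign of the final $Y$ determines the next center. Rounds after the last game have zero loss.

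Let $L_1,\dots,L_q$ be the lengths of the stretches between switches. Telescoping $Y^2$ gives

$$
\sum_ty_t\xi_t\le\frac{Y^2-\sum_bL_b^2}{4\lambda}.
$$

Apart from the term $\epsilon^2$ per round in the comparator's loss, the regret in this game is at least

$$
\epsilon\Big(\frac{|Y|}2-\frac{Y^2-\sum_bL_b^2}{4\lambda}\Big)\ge\epsilon\Big(\frac{|Y|}4+\frac{\sum_bL_b^2}{4\lambda}\Big)\ge0.
$$

At least half the games have $q\le2S/k+1\le r^2$. Consider such a game. If it ends with $|Y|=\lambda$, the last bracket is at least $n/(4r)$. Otherwise $\lambda>1$, so $\lambda\le2n/r$, and $\sum_bL_b^2\ge n^2/r^2$. The bracket is then at least $n/(8r)$.

The total regret is at least $\epsilon kn/(16r)-\epsilon^2kn=\Omega(T/r^2)=\Omega(T\rho)$. ∎

## Appendix C. Omitted Proofs for Section 3.2

### C.1 Proof of Lemma 4

Scale $f$ so that $Z=\ln f(a)$, and let $Z'=\ln f(a')$. Concavity gives

$$
-\mathbb E\,\ell\Big(\frac{a+a'}2\Big)\ge\mathbb E\ln\frac{e^Z+e^{Z'}}2=\mathbb EZ+\mathbb E\ln\cosh\frac{Z-Z'}2 .
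$$

We have $\ln\cosh(z/2)\ge\frac19\min\{z^2,|z|\}$. For $|z|\le1$ this follows from $\ln\cosh x\ge x^2/2-x^4/12$, and convexity extends it to $|z|>1$. Zero is a median of $Z'$, so given $Z$, we have $|Z-Z'|\ge|Z|$ with probability at least $1/2$. The right side is therefore at least $\mathbb EZ+v/18$.

Next, $e^x\le1+x+\frac12x^2e^{|x|}$ and regularity give

$$
-M=\frac1\eta\ln\mathbb Ee^{\eta Z}\le\mathbb EZ+\frac{\eta\kappa v}2\le\mathbb EZ+\frac v{72}.
$$

Thus $\mathbb E\,\ell((a+a')/2)\le M-v/24$.

Finally, $N=\mathbb Ee^{\eta Z}$ is at least $1/2$, and $|N-1|\le\mathbb E|e^{\eta Z}-1|$. By Cauchy–Schwarz,

$$
\tau=\frac{\mathbb E|e^{\eta Z}-N|}{2N}\le2\,\mathbb E|e^{\eta Z}-1|\le2\eta\,\mathbb E\big[|Z|e^{\eta|Z|}\big]\le2\eta\sqrt{\kappa v}.
$$

Hence $\tau\le2\kappa\eta$ and $v/24\ge\tau^2/(96\kappa\eta^2)$. ∎

### C.2 Useful Lemmas

Let $J$ be the index of the epoch containing round $T$. Let $M_t$ be the mix loss of $P_t$ at the rate of its epoch. Both are deterministic.

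**Lemma 10.** *Suppose every $(P_t,f_t)$ is $\kappa$-regular. Then $J\le2B$. Moreover, if real numbers $\mathcal L$ and $K\ge1$ satisfy $\sum_tM_t\le\mathcal L+2KA/\eta_J$, then*

$$
\mathbb E\sum_t\ell_t(w_t)\le\mathcal L+O\Big(\kappa KA+\frac{\kappa K^2A^2T\ln^4(2K)}{B^2}\Big).
$$

*Proof.* If $J=0$, both claims follow from Lemma 4 and the definition of $\eta_0$. Suppose $J\ge1$. Epoch $J-1$ has ended, so its values of $\tau_t$ sum to at least $B/J^2$.

Each such value is at most $2\kappa\eta_{J-1}\le4\cdot2^{-J}B^2/T$. Hence $2^J\le4BJ^2$. If $J>2B\ge12$, then $2^J>2J^3>4BJ^2$, a contradiction.

By Cauchy–Schwarz, the squares of these values sum to at least $B^2/(J^4T)$. Put $x=1/\eta_J$. Summing Lemma 4 over all rounds gives

$$
\mathbb E\sum_t\ell_t(w_t)-\mathcal L\le2KAx-\frac{B^2x^2}{400\kappa J^4T}\le\frac{400\kappa J^4K^2A^2T}{B^2}.
$$

Since $x\ge2^J\kappa AT/B^2$, the middle expression is positive only if $2^J<800KJ^4$. In that case $J=O(\ln(2K))$. ∎

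**Lemma 11.** *Let $S\ge6000$, $B=S/1000$, $\kappa=85$ and $\mu=0$. Algorithm 1 makes at least $S$ switches with probability at most $2e^{-S/12}$.*

*Proof.* Every $P_t$ is log-concave, so Lemmas 5 and 10 apply. Consider the first sample. Call round $t$ a *redraw* if $a_t$ is freshly drawn, either at the start of an epoch or after a rejection. Given a redraw at $t$ and all earlier history, $a_t$ has a fixed density $R_t$.

**A redrawn sample is close to its marginal.** We claim that $\int R_t^2/P_t\le2e$. At the start of an epoch the integral equals $1$. Otherwise $R_t\propto P_t\,g_+$, where

$$
g=1-Nf_{t-1}^{-\eta},\qquad N=\mathbb E_{P_{t-1}}f_{t-1}^\eta .
$$

Both $g$ and $f_{t-1}^\eta$ are concave, and they are nonconstant whenever a rejection is possible. On the convex set $V=\{g>0\}=\{f_{t-1}^\eta>N\}$ we have $P_t\ge P_{t-1}$. Lemma 8(3) therefore gives $P_t(V)\ge1/e$. Applying Lemma 8(2) to $P_t(\cdot\mid V)$ yields

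$$
\int\frac{R_t^2}{P_t}=\frac{\mathbb E_{P_t}g_+^2}{(\mathbb E_{P_t}g_+)^2}\le\frac2{P_t(V)}\le2e .
$$

**Counting redraws.** Let $s_t$ be the sum of the unconditional redraw probabilities of rounds $2,\dots,t$. Then

$$
s_T\le J+\sum_{j\ge0}\frac B{(j+1)^2}\le4B.
$$

Let $E_t$ be the event that some $t'>t$ with $s_{t'}-s_t\le1/24$ is a redraw. For the chain started from $a_t\sim P_t$, a union bound gives $\Pr(E_t)\le1/24$. For the chain started from $R_t$, Cauchy–Schwarz gives $\Pr(E_t)\le\sqrt{2e/24}<1/2$.

Call a redraw at $t$ *long* if $E_t$ fails. Given its time and all earlier redraw times, each redraw is long with probability at least $1/2$. Since $s_T\le4B$, there are at most $96B+1$ long redraws. With $n=\lfloor S/2\rfloor$, Hoeffding's inequality gives

$$
\Pr(\text{at least }n\text{ redraws})\le\Pr\big(\mathrm{Bin}(n,\tfrac12)\le96B+1\big)\le e^{-S/12}.
$$

If both samples have fewer than $n$ redraws, the midpoint makes fewer than $S$ switches. ∎

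### C.3 Proof of Theorem 2

If $S<6000$, play the centroid throughout. Then $d$ and $1/\rho$ are bounded by universal constants, and (1) proves the claim.

Otherwise run Algorithm 1 with the parameters of Lemma 11 and $A=2d\ln(S/d)$. When it is about to make its $S$-th switch, move to the centroid and stay there. This respects the budget. By (1) and Lemma 11, it adds at most $2e^{-S/12}T\ln(d+1)=O(T\rho^2)$ to the expected loss.

It remains to bound the uncapped algorithm. Fix $u$ with finite total loss, and put $\beta=(d/S)^2$. As in Blum and Kalai (1999), let $Q$ be uniform on $(1-\beta)u+\beta\mathcal W$. Then $\mathrm{KL}(Q\|\pi)\le A$ and $\mathbb E_Q\ell_t\le\ell_t(u)+2\beta$. Telescoping (2) within each epoch gives

$$
\sum_tM_t\le\sum_t\ell_t(u)+2\beta T+\sum_{j\le J}\frac A{\eta_j}\le\sum_t\ell_t(u)+2\beta T+\frac{2A}{\eta_J}.
$$

Lemma 10 with $K=1$ bounds the expected regret by $O(\beta T+A+A^2T/B^2)$. This is $O(d\ln(T/d)+T\rho^2)$. ∎

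## Appendix D. Omitted Proofs for Section 4

### D.1 Proof of Theorem 6

For $n\ge5d$ rounds, the minimax portfolio regret without a budget is $\Omega(d\ln(n/d))$ (Ordentlich and Cover, 1998). This also holds for randomized learners on fixed sequences, since replacing a random portfolio by its mean cannot increase the expected loss. Applying it on $K$ consecutive segments gives the first term.

For the second term, set $m=\min\{\lfloor d/2\rfloor,\lfloor\sqrt{S/K}\rfloor\}$ and $k=Km\le S$. It suffices to prove a bound of $\Omega(Tk^2/S^2)$. In Case B of Appendix B.1, this is $O(Kd)$ and is covered by the first term. Assume Case A. Then $r\ge32m$, so $\delta=2m\epsilon\le1/2$.

Form $m$ disjoint pairs of assets $(i,i')$. Use $K$ segments, each containing one game for every pair. In a block with sign $y$ in a game for pair $i$, draw each return independently:

- With probability $1/2$, take $x_t=m(e_j+e_{j'})$ for a uniformly random pair $j$.
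- With probability $1/2$, take $x_t=\mathbf 1+\delta y(e_i-e_{i'})$.

Returns of the first kind penalize a learner that concentrates on the active pair. Let $z_j=m(w_j+w_{j'})$, $\xi=m(w_i-w_{i'})$ and $\phi(z)=z-1-\ln z\ge0$. Since $\sum_jz_j\le m$,

$$
\bar\ell_t(w)=-\frac1{2m}\sum_j\ln z_j-\frac12\ln(1+2\epsilon y\xi)\ge\frac{\phi(z_i)}{2m}-\epsilon y\xi .
$$

Put $\zeta=\mathrm{clip}(\xi/2)$. Using $|\xi|\le z_i$ and $\phi(z)\ge z/2-\ln2$, we get

$$
|\xi-2\zeta|\le(z_i-2)_+\le2\phi(z_i).
$$

Since $2\epsilon\le1/(2m)$, condition (a) follows.

In each segment, let the comparator put weight $1/m$ on $i$ if the game for pair $i$ has $\sigma_g=1$, and on $i'$ otherwise. It has $K$ pieces, and

$$
\bar\ell_t(u_t)=-\tfrac12\ln(1+2\epsilon y\sigma_g)\le-\epsilon y\sigma_g+2\epsilon^2 .
$$

This gives (b), and Lemma 9 completes the proof. ∎

### D.2 Proof of Theorem 7

We use three results from Appendix C of Zhang et al. (2026). For $\gamma>0$, $u,u'\in\Delta_d$, $Q_u^\gamma=\mathrm{Dir}(\mathbf 1+\gamma u)$ and any portfolio loss $\ell$,

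$$
\begin{aligned}
\mathbb E_{Q_u^\gamma}\ell&\le\ell(u)+\ln(1+d/\gamma),\\
\mathrm{KL}(Q_u^\gamma\|\pi)&\le(d-1)\ln(1+\gamma),\\
\mathrm{TV}(Q_u^\gamma,Q_{u'}^\gamma)&\le\sqrt{2\gamma}\,\mathrm{JS}(u,u').
\end{aligned}\tag{4}
$$

If $S<42$, the uniform portfolio has regret at most $T\ln d$, which suffices. Assume $S\ge42$.

**The learner.** Let $\Phi(w)=(1-1/T)w+\mathbf 1/(dT)$ and $\hat\ell_t=\ell_t\circ\Phi$. Then $\hat\ell_t\le\ell_t+2/T$, and $\hat\ell_t$ ranges over an interval of length at most $\ln(dT)$. Run Algorithm 1 on $\hat\ell_t$ with

$$
\kappa=2\ln(dT),\qquad\mu=1/T,\qquad B=S/7,\qquad A=d\ln(1+T)+2,
$$

and play $\Phi(w_t)$. Lemma 5 gives $\kappa$-regularity. Since $\mathrm{TV}(P_t,P_{t+1})\le\tau_t+\mu$ within an epoch, the expected number of switches is at most $J+2(2B+1)\le7B=S$.

**Comparators with $K$ pieces.** Let $I$ be an interval inside epoch $j$, and fix $u\in\Delta_d$. We have $P_t\ge\mu\pi$ and $P_{t+1}\ge(1-\mu)\tilde P_{t+1}$ within the epoch. Telescoping (2) with $Q=Q_u^T$ and using (4) gives

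$$
\begin{aligned}
\sum_{t\in I}M_t&\le\sum_{t\in I}\mathbb E_Q\hat\ell_t+\frac{\mathrm{KL}(Q\|\pi)+\ln T+2}{\eta_j}\\
&\le\sum_{t\in I}\Big(\ell_t(u)+\frac{d+2}T\Big)+\frac A{\eta_j}.
\end{aligned}
$$

A sequence $v_{1:T}$ with $K$ pieces divides each epoch into at most $K$ such intervals. Hence

$$
\sum_tM_t\le\sum_t\ell_t(v_t)+d+2+\frac{2KA}{\eta_J}.\tag{5}
$$

Lemma 10 proves the first guarantee.

**Arbitrary comparators.** We pass through a random piecewise-constant comparator, a device also used by Wang et al. (2026). Write $V=P_T^{\mathrm{JS}}$ and fix $0<\gamma\le T$. By successive maximal couplings, choose $v_t\sim Q_{u_t}^\gamma$ so that the expected number of pieces is at most $\bar K=1+\sqrt{2\gamma}\,V$.

The quantities $M_t$ and $J$ do not depend on $v_{1:T}$. Averaging (5) and using (4) gives

$$
\sum_tM_t\le\sum_t\ell_t(u_t)+\frac{dT}\gamma+d+2+\frac{2\bar KA}{\eta_J}.
$$

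By Lemma 10, the expected regret is

$$
\widetilde O\Big(d+\frac{d^2T}{S^2}+\frac{dT}\gamma+d\sqrt\gamma\,V+\frac{\gamma d^2V^2T}{S^2}\Big).
$$

The parameter $\gamma$ occurs only in the analysis. Taking $\gamma=\min\{T,(T/V)^{2/3},S/(\sqrt d\,V)\}$, with $\gamma=T$ when $V=0$, proves the second guarantee. ∎
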